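# On the Guaranteed Strength of Dependencies in Chain Graphs with Bounded State Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

The separation criterion for chain graphs (CGs) is complete: a triplet which is not separated is dependent in some Markovian distribution, even a binary one. This paper asks how strong one such dependency can be made, as measured by conditional mutual information, when every variable has at most $M$ values. For Markov and Bayesian networks $\log M$ can always be approached. For CGs, with zero probabilities allowed, the best general guarantee is shown to be exactly $\log\lfloor\sqrt M\rfloor$. Some CGs of bounded degree have a dependency which is exponentially weak in every binary or ternary Markovian distribution. For strictly positive distributions the best guarantee is at most $\log\lfloor\sqrt{M-1}\rfloor$ and, for $M\ge256$, at least $\log\lfloor\sqrt M/16\rfloor$.

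## 1 INTRODUCTION

*Chain graphs* (CGs) combine undirected graphs (UGs) and directed acyclic graphs (DAGs) in one description of conditional independence structure. They are understood here with the classic Markov property (Frydenberg 1990). Studený (1996) and Studený and Bouckaert (1998) justified their use by a completeness theorem: for every CG some strictly positive distribution has just the independencies read from the graph. This extended results for DAGs and UGs (Geiger and Pearl 1990, 1993). Peña (2009) then showed that the state spaces can be prescribed, for example binary, and that almost every strictly positive Markovian distribution on them will do. Thus, at the qualitative level, CGs behave like DAGs (Meek 1995).

These results only say that a dependency is nonzero. For DAGs and UGs the classic constructions give more. With $M$-valued variables, any chosen dependency can be made to carry $\log M$ bits, however large the graph is. The question treated here is how far the completeness theorem for CGs can be improved in this direction.

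The answer comes from Example 3.1 of (Studený 1996), where the active trail passes twice through one node. Its original purpose was to show that the separation criterion cannot be restricted to paths. It turns out that the two passages compete for the entropy of the repeated node, so that at most half of it is transmitted. The results are as follows.

- Every dependency of every CG carries at least $\log\lfloor\sqrt M\rfloor$ bits in some Markovian distribution with at most $M$ values per variable (Theorem 3.1). The distribution depends on the chosen triplet and may have zeros.
- This is optimal for every $M\ge 2$. If $k$ copies of the example are connected in series, no such distribution exceeds the bound by more than a term exponentially small in $k$ (Theorem 4.1). For $M\le3$ the whole dependency is exponentially small.
- For strictly positive distributions the best guarantee is still $\frac12\log M-O(1)$, but it is zero also for $M=4$ (Theorems 5.1 and 5.2). Its exact value for general $M$ is not determined here.

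Weak dependencies were studied by Uhler et al. (2013), who showed that they occur for a large proportion of the parameters of Gaussian DAG models. In the examples below no choice of parameters avoids them. Bounds on dependence by the entropy of an intermediate variable are known for DAGs with hidden variables (Chaves et al. 2014; Finkelstein et al. 2021), and Lemma 4.1 is an inequality of that kind. The rounding to an integer resembles the appearance of zero-error capacity in long cascades of channels (Niesen et al. 2007) and of dark subspaces in repeated quantum measurement (Maassen and Kümmerer 2006). The use of submultiplicative sums of minors to obtain an exponential rate is borrowed from Benoist et al. (2019).

The next section fixes the concepts. The third section proves the guarantee and the fourth gives the matching examples. The fifth section deals with strict positivity, and the Conclusions comment on the results. The Appendix contains the proofs of two lemmas, one on cascades and one on DAGs and UGs.

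## 2 BASIC CONCEPTS

### 2.1 GRAPHS

A *chain graph* over a finite set $N$ has lines $u-v$ and arrows $u\to v$, and its nodes can be partitioned into ordered blocks so that lines lie within blocks and arrows point to later blocks. Its *components* are the connectivity components left when the arrows are removed.

A *route* is a sequence of nodes in which consecutive nodes are adjacent. It is a *path* if its nodes are distinct. The *sections* of a route are its maximal undirected subroutes, possibly single nodes. A section is *head-to-head* if it is delimited on both sides by arrows pointing into it. A route is *superactive* w.r.t. $Z\subset N$ if every head-to-head section meets $Z$ and no other section does.

Consider a triplet $\langle X,Y|Z\rangle$ of disjoint subsets of $N$ with $X,Y$ nonempty. It is *connected* in $G$ if some route from $X$ to $Y$ is superactive w.r.t. $Z$. Otherwise it is *represented* in $G$. This form of the separation criterion is equivalent to the moralization criterion (Studený 1998, Lemma 5.1), and hence to c-separation (Studený 1996, Theorem 3.1).

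### 2.2 DISTRIBUTIONS AND STRENGTH

All variables have nonempty finite state spaces. A distribution is *strictly positive* if it is positive on their product, and *$M$-valued* if each of them has at most $M$ elements. Throughout, $M\ge2$. A distribution is *Markovian* w.r.t. $G$ if $X\perp Y\mid Z$ holds for every represented triplet. It is *faithful* if these are its only independencies.

Three known facts will be used.

**(F1)** A strictly positive distribution is Markovian iff it is the product of the conditional distributions of the components $C$ given their parents $pa(C)$, and each of these factorizes over the cliques of the underlying graph on $C\cup pa(C)$ with $pa(C)$ made complete (Frydenberg 1990).

**(F2)** If in a strictly positive distribution every two nonadjacent nodes of a UG are independent given the other nodes, then the distribution factorizes over the cliques of the UG. This is the Hammersley–Clifford theorem (Lauritzen 1996).

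**(F3)** For every CG and all state spaces with at least two elements there is a strictly positive faithful distribution (Peña 2009).

Entropy and mutual information are denoted by $H$ and $I$. Logarithms are binary.

DEFINITION 2.1 The *strength* $s_M(G,t)$ of a triplet $t=\langle X,Y|Z\rangle$ is the supremum of $I(X;Y|Z)$ over $M$-valued distributions Markovian w.r.t. $G$. The *guaranteed strength* is
$$\delta(M)=\inf\{\,s_M(G,t)\;;\ G\text{ is a CG and }t\text{ is connected in }G\,\}.$$
The symbols $s_M^+$ and $\delta^+$ denote the same quantities for strictly positive distributions.

The following benchmark is essentially the construction of Geiger and Pearl (1990, 1993). A proof is given in the Appendix.

LEMMA 2.1 *If $G$ is a UG or a DAG and $t$ is connected in $G$, then $s_M^+(G,t)\ge\log M$.*

## 3 GUARANTEED STRENGTH

The plan is to unfold a superactive route into a path, define a distribution on the path, and fold it back. The cost is determined by the number of visits to a node.

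LEMMA 3.1 *A shortest route from $X$ to $Y$ which is superactive w.r.t. $Z$ visits every node at most twice.*

**Proof:** Let $v_1,\dots,v_n$ be the route. For a position $i$, consider the part of its section from the left end up to $i$. Put $\ell_i=0$ if no arrow of the route enters this part from the left, in which case it avoids $Z$. Otherwise put $\ell_i=1$ if it avoids $Z$, and $\ell_i=2$ if it meets $Z$. Define $\rho_i$ symmetrically from the right.

Suppose $i\le j$ and $v_i=v_j$, and form the route $v_1,\dots,v_i,v_{j+1},\dots,v_n$. Only the section at the junction can violate superactivity. It does so exactly when $(\ell_i,\rho_j)$ is $(0,2)$, $(1,1)$ or $(2,0)$, that is, when $\ell_i+\rho_j=2$. Hence $\ell_j+\rho_j\ne2$ for all $j$, while minimality gives $\ell_i+\rho_j=2$ whenever $i<j$ and $v_i=v_j$. Three visits $i<j<k$ to one node would give
$$\ell_i+\rho_j=\ell_i+\rho_k=\ell_j+\rho_k=2,$$
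and so $\ell_j+\rho_j=2$, a contradiction. □

The *unfolding* of a route $v_1,\dots,v_n$ is the path $U$ on $\{1,\dots,n\}$ in which the edge between $i$ and $i+1$ has the type and orientation of the edge between $v_i$ and $v_{i+1}$. It is a CG. Write $\varphi(i)=v_i$. Variables $\eta_1,\dots,\eta_n$ are *folded* by assigning to each $v\in N$ the tuple $(\eta_i;\ \varphi(i)=v)$. Unvisited nodes get a one-element state space.

LEMMA 3.2 *Folding turns a distribution Markovian w.r.t. $U$ into one Markovian w.r.t. $G$. It preserves strict positivity.*

**Proof:** The map $\varphi$ preserves the types and orientations of edges. It therefore sends a route of $U$ superactive w.r.t. $\varphi^{-1}(C)$ to a route of $G$ superactive w.r.t. $C$. Let $\langle A,B|C\rangle$ be represented in $G$. Then either one of $\varphi^{-1}(A),\varphi^{-1}(B)$ is empty, or the triplet of preimages is represented in $U$. In both cases the required independency holds. Positivity is preserved because folding only groups coordinates. □

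Now fix a connected triplet and unfold a shortest superactive route. The path $U$ splits into consecutive nonempty *groups*
$$R_0\to S_1\leftarrow R_1\to S_2\leftarrow\cdots\to S_k\leftarrow R_k,\qquad k\ge0,\tag{1}$$
where $S_1,\dots,S_k$ are its head-to-head sections. The set $Z'=\varphi^{-1}(Z)$ meets every $S_j$ and no $R_j$. After folding,
$$I(X;Y|Z)\ \ge\ I(\eta_1;\eta_n|\eta_{Z'}).\tag{2}$$

THEOREM 3.1 *If $t$ is connected in a CG $G$, then $s_M(G,t)\ge\log\lfloor\sqrt M\rfloor$.*

**Proof:** Put $r=\lfloor\sqrt M\rfloor$, and let $m_0,\dots,m_k$ be independent and uniform modulo $r$. Give all nodes of $R_j$ the value $m_j$ and all nodes of $S_j$ the value $m_j-m_{j-1}$. The values of the groups are Markovian w.r.t. the DAG (1).

To see that the nodes are Markovian w.r.t. $U$, let $\langle A,B|C\rangle$ be represented in $U$. Let $C^*$ consist of the groups meeting $C$. Let $A^*$ and $B^*$ consist of the remaining groups meeting $A$ and $B$, respectively. No group belongs to both $A^*$ and $B^*$, since a subpath inside it would be superactive.

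Suppose that $C^*$ does not d-separate $A^*$ from $B^*$ in (1). Then between some group of $A^*$ and some group of $B^*$, every $S_j$ meets $C$ and every $R_j$ avoids $C$. The corresponding subpath of $U$ from $A$ to $B$ is superactive, a contradiction. Thus $A^*\perp B^*\mid C^*$. Since $\eta_C$ carries exactly the values of the groups in $C^*$, this gives $\eta_A\perp\eta_B\mid\eta_C$.

The differences $m_j-m_{j-1}$ are jointly independent of $m_0$, and together with $m_k$ they determine it. So the right side of (2) is $\log r$. By Lemmas 3.1 and 3.2 the folded distribution is $r^2$-valued and Markovian. □

## 4 WEAK DEPENDENCIES

EXAMPLE 4.1 The CG $G_k$ has a node $d_0$ and nodes $b_i,c_i,d_i,e_i,g_i$ for $i=1,\dots,k$. Its edges are those of the routes
$$d_{i-1}\to c_i-d_i-e_i\leftarrow b_i\to g_i\leftarrow d_i,\qquad i=1,\dots,k.$$
It has $5k+1$ nodes, each of degree at most four. Let $Z_k$ consist of all $c_i,e_i,g_i$, and put $t_k=\langle d_0,d_k|Z_k\rangle$. The concatenation of the displayed routes is superactive, so $t_k$ is connected. Each displayed route is the trail of (Studený 1996, Example 3.1) without its last arrow.

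THEOREM 4.1 *For every $M\ge2$ there are $C<\infty$ and $0<\lambda<1$, depending only on $M$, such that*
$$s_M(G_k,t_k)\le\log\lfloor\sqrt M\rfloor+C\lambda^k\qquad\text{for all }k\ge1.$$
*Consequently, $\delta(M)=\log\lfloor\sqrt M\rfloor$.*

The proof first bounds what one copy can transmit, and then shows that repetition rounds this bound down.

Fix $i$, write $a=d_{i-1}$, and omit the index $i$ from the other nodes. Every Markovian distribution satisfies
$$a\perp b,\quad d\perp ab\mid ce,\quad c\perp be\mid ad,\quad e\perp ac\mid bd,\quad g\perp ace\mid bd.\tag{3}$$
Indeed, consider the moral graph of the relevant ancestral set. In the first statement $b$ is isolated there. In each of the others the conditioning set is the set of neighbours of the node on the left. Any distribution of six variables satisfying (3) will be called a *link*.

LEMMA 4.1 *In every link the quantity $J=I(a;d|ceg)$ satisfies*
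$$J\le I(ab;d)\qquad\text{and}\qquad 2J+I(a;d)+I(b;d)\le H(d).$$

**Proof:** The chain rule and (3) give
$$J\le I(a;bdg|ce)=I(a;d|ce)+I(a;b|cde)+I(a;g|bcde)=I(a;b|cde),$$
$$I(a;b|cde)\le I(ac;be|d)=I(a;b|d)+I(a;e|bd)+I(c;be|ad)=I(a;b|d).$$
Since $a\perp b$, one has $I(a;b|d)=I(ab;d)-I(a;d)-I(b;d)$. Since $d\perp ab\mid ce$, it follows that
$$J+I(a;d)+I(b;d)\le I(ab;d)\le I(ce;d).$$
This proves the first inequality. Adding $J\le H(d|ce)$ proves the second. □

Thus one passage through $d$ uses the part of its entropy which $c,e$ reveal, and the other uses the part which they leave hidden.

DEFINITION 4.1 A *step* with a finite set of outputs $O$ is a family $T=(T_o)_{o\in O}$ of nonnegative $M\times M$ matrices whose sum has all row sums equal to one. An input distribution $\mu$ determines the joint distribution $\mu(a)T_o(a,d)$. The *capacity* $\operatorname{cap}T$ is the maximum of $I(a;d|o)$ over $\mu$. The *product* of two steps is given by $(TT')_{(o,o')}=T_oT'_{o'}$.

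The following lemma is proved in the Appendix.

LEMMA 4.2 *Fix $M$, a finite set $O$, an integer $r\ge1$ and a number $0\le\kappa<\log(r+1)$. There are $C<\infty$ and $0<\lambda<1$ such that, for all steps $T^1,\dots,T^k$ with outputs $O$ and capacity at most $\kappa$,*
$$\operatorname{cap}(T^1\cdots T^k)\le\log r+C\lambda^k.$$

**Proof of Theorem 4.1:** Let $P$ be $M$-valued and Markovian w.r.t. $G_k$. Regard all state spaces as subsets of $\{1,\dots,M\}$, and put $o_i=(c_i,e_i,g_i)$. Define the step $T^i$ by the probabilities $P(o_i,d_i\mid d_{i-1})$. For a value of $d_{i-1}$ of probability zero, copy the rows belonging to a fixed value of positive probability.

The nodes with index $i$ are independent of the earlier ones given $d_{i-1}$. Hence
$$I(d_0;d_k|Z_k)\le\operatorname{cap}(T^1\cdots T^k).$$

Copied rows do not affect capacity, because their input probability can be moved to the original value without changing $I(a;d|o)$. Every statement in (3) involves $a$, so it survives multiplication of the joint distribution by a nonnegative function of $a$. Thus changing the distribution of $a$ within its support produces another link. Lemma 4.1 now gives
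$$\operatorname{cap}T^i\le\tfrac12\log M<\log(\lfloor\sqrt M\rfloor+1).$$
Apply Lemma 4.2. The value of $\delta(M)$ follows by letting $k\to\infty$ and using Theorem 3.1. □

## 5 STRICTLY POSITIVE DISTRIBUTIONS

The completeness theorem of (Studený 1996) provides a strictly positive distribution. For DAGs positivity is obtained by adding a little noise. For CGs this can fail even on a path, because the distribution in Theorem 3.1 need not be a limit of strictly positive Markovian ones.

EXAMPLE 5.1 Consider the CG $p_0\to a_1-b_1\leftarrow p_1\to\cdots\to a_k-b_k\leftarrow p_k$ with binary $p_i$, and put $o_i=(a_i,b_i)$. The construction of Section 3 gives $I(p_0;p_k|o_1,\dots,o_k)=1$. In every strictly positive Markovian distribution this quantity is at most $2^{-k}$.

Indeed, by (F1) the probability of $o_i=o$ given $(p_{i-1},p_i)=(p,q)$ has the form $f_o(p)h_o(q)W(p,q)$ with positive factors. For fixed $i$, the determinants of these $2\times2$ matrices therefore have one sign. If they are nonnegative, then
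$$\sum_o\sqrt{|\det P(o|\cdot,\cdot)|}\le\sum_o\sqrt{P(o|0,0)P(o|1,1)}\le1,$$
and the other case is symmetric. The matrix $P(p_0,p_k,o_1,\dots,o_k)$ is a product of $k$ such matrices and $k+1$ diagonal matrices of determinant at most $1/4$. So the square roots of its absolute determinants, summed over the outputs, give at most $2^{-k-1}$.

It remains to see that a $2\times2$ distribution $Q$ has mutual information at most $2\sqrt{|\det Q|}$. Let $\alpha$ be its first marginal. Its transition matrix is a mixture of a permutation, with weight $w=|\det Q|/(\alpha_0\alpha_1)$, and a matrix with equal rows. By convexity the information is at most $wH(\alpha)\le2w\sqrt{\alpha_0\alpha_1}\le2\sqrt{|\det Q|}$.

The obstruction is removed by giving each node two auxiliary four-valued coordinates. On $\mathbb Z_4\times\mathbb Z_4$, put $\chi(i,j)=1$ if $j-i\in\{0,1\}$ and $\chi(i,j)=0$ otherwise. Let $\theta$ be the involution which exchanges
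$$(i,i+2)\leftrightarrow(i+3,i+3),\qquad(i,i+3)\leftrightarrow(i+1,i+2),\qquad i\in\mathbb Z_4.$$
Inspection of these two cases shows that whenever $(i_2,j_2)=\theta(i_1,j_1)$,
$$i_1\ne i_2,\quad j_1\ne j_2,\quad\chi(i_1,j_1)+\chi(i_2,j_2)=1,\quad\chi(i_1,j_2)=\chi(i_2,j_1)=0.\tag{4}$$

For an integer $r\ge1$ let $\Omega=\{0,\dots,r-1\}\times\mathbb Z_4\times\mathbb Z_4$. For $p=(m,i,\cdot)$ and $q=(m',\cdot,j)$ in $\Omega$, where a dot marks an unused coordinate, define
$$\omega(p,q)=\begin{cases}(m'-m,\ i,\ j)&\text{if }m'\ge m,\\ (m'-m+r,\ \theta(i,j))&\text{if }m'<m.\end{cases}$$

LEMMA 5.1 *There are real functions $\Phi,\Psi$ on $\Omega\times\Omega$ such that, for all $p,q$, the sum $\Phi(p,o)+\Psi(q,o)$ has its unique maximum at $o=\omega(p,q)$.*

**Proof:** Put $L=8r^2$. For $o=(t_1,i_1,j_1)$ let $t_2=t_1-r$ and $(i_2,j_2)=\theta(i_1,j_1)$. For $h=1,2$ set
$$\Phi(p,o)=-2t_hm-t_h^2-\tfrac L2\chi(i_h,j_h)\quad\text{if }i=i_h,$$
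$$\Psi(q,o)=2t_hm'-\tfrac L2\chi(i_h,j_h)\quad\text{if }j=j_h.$$
Let all remaining values be $-2L$. By (4) the definition is unambiguous. In each displayed formula the part not containing $L$ is less than $2r^2$.

Compare $\Phi+\Psi$ with $\gamma=(m'-m)^2-L\chi(i,j)$, which does not depend on $o$.

- If $(i,j)=(i_h,j_h)$, then $\gamma-\Phi-\Psi=(m'-m-t_h)^2$.
- If $(i,j)$ is $(i_1,j_2)$ or $(i_2,j_1)$, then (4) gives $\Phi+\Psi<4r^2-L/2=0\le\gamma$.
- Otherwise $\Phi+\Psi<2r^2-2L<-L\le\gamma$.

So $\Phi+\Psi\le\gamma$, with equality iff $(m'-m,i,j)=(t_h,i_h,j_h)$ for some $h$. As $t_2<0\le t_1$, this says exactly that $o=\omega(p,q)$. □

THEOREM 5.1 *If $M\ge256$ and $t$ is connected in a CG $G$, then*
$$s_M^+(G,t)\ge\log\lfloor\sqrt M/16\rfloor.$$
*The bound also holds for the supremum over $M$-valued strictly positive faithful distributions.*

**Proof:** Put $r=\lfloor\sqrt M/16\rfloor$. Take the unfolding $U$ from Section 3 and give every node the state space $\Omega$. The components of $U$ are its sections. Call an edge *broken* if its ends have different values. For $\beta>0$ define the conditional distributions of the sections as follows.

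For a section which is not head-to-head, take weights $e^{-\beta\nu}$, where $\nu$ counts the broken edges among its lines and its incoming arrow, if any. For a head-to-head section with parent values $p,q$ and node values $x_1,\dots,x_l$, take weights
$$\exp\big(\beta\,[\Phi(p,x_1)+\Psi(q,x_l)-\Lambda\nu]\big).$$
Here $\nu$ counts its broken lines, and $\Lambda>\max\Phi-\min\Phi+\max\Psi-\min\Psi$. By (F1) the product of the normalized weights is a strictly positive Markovian distribution.

Let $\beta\to\infty$. Each $R_j$ contains exactly one section without an incoming arrow. So in the limit all nodes of $R_j$ share a value $p_j$, and $p_0,\dots,p_k$ are independent and uniform on $\Omega$. By Lemma 5.1 all nodes of $S_j$ have the value $o_j=\omega(p_{j-1},p_j)$.

Let $m_j$ be the first coordinate of $p_j$. The first coordinate of $o_j$ is $m_j-m_{j-1}$ modulo $r$. Given $m_0,\dots,m_k$, the remaining coordinates of $o_1,\dots,o_k$ are independent and uniform, since $\theta$ is a bijection and no auxiliary coordinate is used twice. Hence $m_0$ is independent of $(o_1,\dots,o_k)$ and is determined by them together with $m_k$. The right side of (2) therefore tends to a limit of at least $\log r$. The folded distributions are strictly positive, Markovian and $(16r)^2$-valued.

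For the last assertion, give the unvisited nodes independent uniform binary values. By (F1), the strictly positive Markovian distributions on the resulting state spaces are rational functions of positive clique factors. An independency amounts to polynomial equations in these factors. For a connected triplet, (F3) shows that one of the equations is nontrivial. Thus faithful distributions are dense, and continuity of $I$ completes the proof. □

Positivity nevertheless has a real cost when $M$ is a square.

LEMMA 5.2 *For every $M\ge2$, the supremum of $I(a;d|ceg)$ over $M$-valued strictly positive links is less than $\frac12\log M$.*

**Proof:** By (3) and (F2), the marginal on $a,b,c,d,e$ of a strictly positive link factorizes over the edges of the cycle $a-c-d-e-b-a$. Summing over $c,e$ gives $P(a,b,d)=W(a,b)f(a,d)h(b,d)$. Let $Q,Q'$ be the conditional distributions of $(a,b)$ given two values of $d$. Then $Q'(a,b)=Q(a,b)\,u(a)/v(b)$ for some positive functions $u,v$.

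Put $E=Q'-Q$ and suppose that $E(a_0,b_0)>0$. Let $A=\{a;\ u(a)>v(b_0)\}$ and $B=\{b;\ v(b)>v(b_0)\}$. Then $E$ is positive on $A\times B^c$, which contains $(a_0,b_0)$, and negative on $A^c\times B$. With $E_1,E_2$ denoting the marginals of $E$,
$$E(a_0,b_0)\le E(A\times B^c)-E(A^c\times B)=E_1(A)-E_2(B).$$
Exchanging $Q$ and $Q'$ handles negative entries. Hence
$$\max|E|\le\|E_1\|_1+\|E_2\|_1.\tag{5}$$

If the lemma fails, Lemma 4.1 and compactness give a limit of strictly positive links with $J=\frac12\log M>0$. This limit is a link, and it satisfies (5) for all values of $d$ of positive probability. Lemma 4.1 forces $I(a;d)=I(b;d)=0$. The right side of (5) then vanishes, so $I(ab;d)=0$. This contradicts $J\le I(ab;d)$. □

THEOREM 5.2 *For every $M\ge2$ there are $C<\infty$ and $0<\lambda<1$ such that*
$$s_M^+(G_k,t_k)\le\log\lfloor\sqrt{M-1}\rfloor+C\lambda^k\qquad\text{for all }k\ge1.$$
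*In particular, $\delta^+(M)\le\log\lfloor\sqrt{M-1}\rfloor$.*

**Proof:** Repeat the proof of Theorem 4.1 with $\kappa$ equal to the supremum in Lemma 5.2. Input distributions of full support on the state space of $a$ give strictly positive links, and the other inputs are their limits. So every step has capacity at most $\kappa$. For $r=\lfloor\sqrt{M-1}\rfloor$ one has $\kappa<\frac12\log M\le\log(r+1)$, and Lemma 4.2 applies. □

## 6 CONCLUSIONS

The first remark is about completeness for binary variables. Faithful binary distributions for $G_k$ exist by (F3), but in all of them $I(d_0;d_k|Z_k)\le C\lambda^k$. This quantity is the Kullback–Leibler divergence from $P(d_0,d_k,Z_k)$ to $P(d_0|Z_k)P(d_k|Z_k)P(Z_k)$. By Pinsker's inequality, telling these two distributions apart with a fixed advantage needs exponentially many independent observations. By Lemma 2.1, no DAG or UG forces such behaviour.

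The second remark is about trails. The repeated node in Studený's example is more than a feature of one formulation of the criterion, since $s_M(G,t)$ depends only on the dependency model. If a triplet has a superactive path, folding costs nothing and the proof of Theorem 3.1 gives $s_M(G,t)\ge\log M$. This covers each of the dependencies by which the pattern recovery algorithm of (Studený 1996) detects an edge or a complex. Example 4.1 therefore does not by itself bound the sample size needed for recovery.

The third remark is about what remains open. Theorems 5.1 and 5.2 place $\delta^+(M)$ within five bits of $\frac12\log M$. They give $\delta^+(M)=0$ for $M\le4$ and $\delta^+(M)\ge1$ for $M\ge1024$. The least $M$ with $\delta^+(M)>0$ is not determined. Without positivity it is exactly four.

## 7 APPENDIX

Lemma 4.2 is trivial if $r\ge M$, so assume $s=r+1\le M$. Let $\mathcal T$ be the set of steps with outputs $O$ and capacity at most $\kappa$. It is compact, because $I(a;d|o)$ is continuous for each input distribution.

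For a nonnegative matrix $A$ let $|A|$ be the sum of its entries, and put
$$\Delta(A)=\Big(\sum|\text{minors of }A\text{ of order }s|\Big)^{1/s}.$$
This function is continuous and homogeneous of degree one, and $\Delta(A)\le|A|$. The Cauchy–Binet formula gives $\Delta(AB)\le\Delta(A)\Delta(B)$. Hence $D(T)=\sum_o\Delta(T_o)$ satisfies $D(TT')\le D(T)D(T')$.

Two facts of convex geometry are needed.

- If $A$ has $s$ rows and columns $A_a$, then the Minkowski sum of segments $K(A)=\sum_a[0,A_a]$ has volume $\Delta(A)^s$ (Shephard 1974).
- Nonempty compact convex sets in $\mathbb R^s$ satisfy the Brunn–Minkowski inequality $\operatorname{vol}(K+K')^{1/s}\ge\operatorname{vol}(K)^{1/s}+\operatorname{vol}(K')^{1/s}$. If $\operatorname{vol}(K)>0$, equality implies that $K'$ is a translate of a nonnegative multiple of $K$ (Schneider 2014, Theorem 7.1.1).

LEMMA 7.1 *For every nonnegative $s\times M$ matrix $A$ and every $T\in\mathcal T$,*
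$$\sum_o\Delta(AT_o)\le\Delta(A).$$
*The inequality is strict if $\Delta(A)>0$.*

**Proof:** Put $w_o(a)=\sum_dT_o(a,d)$ and $K_o=\sum_aw_o(a)[0,A_a]$. Then $\sum_oK_o=K(A)$. With $x^+=\max(x,0)$, the support functions of $K(AT_o)$ and $K_o$ are the two sides of
$$\sum_d\Big(\sum_aT_o(a,d)\langle u,A_a\rangle\Big)^+\ \le\ \sum_d\sum_aT_o(a,d)\langle u,A_a\rangle^+.\tag{6}$$
So $K(AT_o)\subset K_o$, and the inequality follows from Brunn–Minkowski.

Suppose that equality holds and $\Delta(A)>0$. Then some $K_o$ has positive volume, and all the others are translates of its nonnegative multiples. The translations vanish, since in each of these sets the origin is the unique point with the least coordinate sum. Thus $K_o=\pi_oK(A)$ for some $\pi_o\ge0$. Moreover $K(AT_o)=K_o$: for $\pi_o>0$ these are nested convex bodies of equal positive volume, and for $\pi_o=0$ both are the origin. Therefore (6) is an equality for all $u$ and $o$.

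Divide the indices of the nonzero columns into classes of proportional columns. There are at least $s$ classes, because the columns span $\mathbb R^s$. The functions $u\mapsto\langle u,A_a\rangle^+$, one for each class, are linearly independent, since they fail to be differentiable on different hyperplanes. Comparing the support functions in $K_o=\pi_oK(A)$ gives, for every class $\sigma$,
$$\sum_{a\in\sigma}w_o(a)|A_a|=\pi_o\sum_{a\in\sigma}|A_a|.\tag{7}$$

Choose an input by drawing a class $\sigma$ uniformly and then $a\in\sigma$ with probability proportional to $|A_a|$. By (7), $o$ is independent of $\sigma$. Suppose that $T_o(a,d)$ and $T_o(a',d)$ are both positive for $a,a'$ in different classes. A vector $u$ with $\langle u,A_a\rangle>0>\langle u,A_{a'}\rangle$ then makes (6) strict, which is impossible. Hence $(o,d)$ determines $\sigma$, and
$$I(a;d|o)\ge I(\sigma;d|o)=H(\sigma)\ge\log s>\kappa.$$
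This contradicts $T\in\mathcal T$. □

LEMMA 7.2 *There are $C_0$ and $k_0$ such that $D(T^1\cdots T^k)\le C_0\,2^{-\lfloor k/k_0\rfloor}$ for all $T^1,\dots,T^k\in\mathcal T$.*

**Proof:** Fix $\varepsilon>0$. By Lemma 7.1 and compactness there is $0<\zeta<1$ such that $\Delta(A)-\sum_o\Delta(AT_o)\ge\zeta$ whenever $|A|=1$, $\Delta(A)\ge\varepsilon$ and $T\in\mathcal T$. Using homogeneity, $\Delta(A)\le|A|$ and Lemma 7.1, one gets for every nonnegative $s\times M$ matrix $A$
$$\Delta(A)-\sum_o\Delta(AT_o)\ge\zeta\,(\Delta(A)-\varepsilon|A|).$$

Let $v_k$ be the sum of $\Delta(AT^1_{o_1}\cdots T^k_{o_k})$ over all outputs. The total mass of these matrices is $|A|$, so
$$v_{k+1}-\varepsilon|A|\le(1-\zeta)(v_k-\varepsilon|A|).$$
Thus $v_k\le(\varepsilon+(1-\zeta)^k)|A|$. Also $v_k\le|A|$ by Lemma 7.1.

Apply this to each matrix $A$ formed by $s$ rows of the identity matrix. With $C_0=s\binom Ms$, subadditivity of $x^{1/s}$ gives
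$$D(T^1\cdots T^k)\le C_0\min\{1,\ \varepsilon+(1-\zeta)^k\}.$$
Take $\varepsilon=1/(4C_0)$, and then $k_0$ such that the right side is at most $1/2$ for $k=k_0$. Split the product into blocks of length $k_0$ and a remainder, and use submultiplicativity. □

LEMMA 7.3 *The mutual information of an $M\times M$ probability matrix $Q$ is at most $\log r+10M\Delta(Q)^{1/4}$.*

**Proof:** The product of the $s$ largest singular values of $Q$ is the operator norm of its matrix of minors of order $s$, so it is at most $\Delta(Q)^s$. Hence the $s$-th singular value is at most $\Delta(Q)$.

Let $\alpha,\beta$ be the marginals of $Q$. Take $0<\tau\le1$ with $\tau^2\ge\Delta(Q)$, and call a row or column *light* if its marginal probability is below $\tau$. Each term of $\sum Q\log\frac Q{\alpha\beta}$ is at most $Q\log(1/\alpha)$ and at most $Q\log(1/\beta)$. Since $x\log(1/x)\le2\sqrt x$, the cells in light rows or columns contribute at most $4M\sqrt\tau$.

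The other cells have total mass $g\ge1-2M\tau$, and they contribute nothing if $g=0$. Otherwise let $B$ be the matrix $Q/\sqrt{\alpha\beta}$ restricted to them. Its operator norm is at most one by the Cauchy–Schwarz inequality. Its $s$-th singular value is at most $\Delta(Q)/\tau\le\tau$. Hence the sum of squares of its entries is at most $r+M\tau^2$. By Jensen's inequality these cells contribute at most
$$g\log\frac{r+M\tau^2}{g}\le\log r+2M\tau^2+2(1-g)\le\log r+6M\tau.$$
The total is at most $\log r+10M\sqrt\tau$. Take the infimum over admissible $\tau$. □

**Proof of Lemma 4.2:** Let $T=T^1\cdots T^k$ and fix an input distribution $\mu$. Let $Q_o$ be the conditional distribution of $(a,d)$ given an output $o$ of positive probability. Then
$$\sum_oP(o)\Delta(Q_o)=\sum_o\Delta(\operatorname{diag}(\mu)T_o)\le D(T).$$
Lemma 7.3 and Jensen's inequality give $I(a;d|o)\le\log r+10M\,D(T)^{1/4}$. Now use Lemma 7.2. □

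**Proof of Lemma 2.1:** In a UG take a path from $X$ to $Y$ avoiding $Z$. Give its nodes $M$ values and use weights $e^{-\beta\nu}$, where $\nu$ counts the edges of the path with unequal ends. Make the other nodes constant and let $\beta\to\infty$.

In a DAG take a d-connecting path $\pi$ from $X$ to $Y$ with the fewest colliders. From each collider $c$ choose a shortest directed path $\gamma_c$ to $Z$.

Suppose that $\gamma_c$ meets $\pi$ again, for the first time at $w$. Replace the part of $\pi$ between $c$ and $w$ by the corresponding part of $\gamma_c$. The new path is d-connecting and loses the collider $c$. The only possible new collider is $w$, and in that case acyclicity shows that a further collider between $c$ and $w$ is lost. This contradicts minimality. If $\gamma_c$ and $\gamma_{c'}$ met, joining $c$ and $c'$ through their first common node would also reduce the number of colliders.

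So $\pi$ and the paths $\gamma_c$ form a tree which meets $Z$ only at the ends of the $\gamma_c$. In this tree let the sources be independent and uniform modulo $M$. Let a node with one parent copy it, and let a collider be the difference of its parents. Make the other nodes constant. As in Theorem 3.1, $I(X;Y|Z)\ge\log M$. Mixing each conditional distribution in the tree with an arbitrarily small uniform part gives strict positivity. □
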